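\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,times,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Minimax Optimal Kernel Two-Sample Tests\\ for Discretely Observed Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

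\begin{document}
\maketitle

\begin{abstract}
We determine how far apart the laws of two random functions must be, in Wasserstein distance, to be distinguishable from $n$ curves per sample when each curve is measured at $N$ points with noise level $\sigma$. For mean-square smoothness $s$ on $[0,1]^p$ and $r=s/p$, the minimax separation radius has order
\[
(\log n)^{-r}+\Big(\frac{\sigma^2}{N\log n}\Big)^{\frac{r}{2r+2}}+N^{-r}.
\]
Hence polylogarithmically many points per curve give the same rate as complete observation. The lower bound holds for every design. It is attained, for common and for independent designs, by a Maximum Mean Discrepancy (MMD) permutation test with one kernel, which has no bandwidth and uses neither $s$ nor $\sigma$. Squared-exponential and inverse multi-quadric kernels with the median heuristic provably miss the optimal rate, even on completely observed curves. We also bound the Wasserstein distance by the energy MMD on an arbitrary separable Hilbert space, with constants free of the dimension.
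\end{abstract}

\section{Introduction}\label{sec:intro}

Two populations of curves can share a mean and a covariance and still differ in law. Tests of equality in distribution are therefore a basic tool of Functional Data Analysis (FDA) \cite{Hall2007,Pomann2016,Banerjee2023}. The data available to such a test are limited in three ways: there are $n$ curves per sample, each is measured at $N$ points, and each measurement is noisy. This paper determines what each limitation costs, and gives a kernel test that pays no more.

Our starting point is the work of Wynne and Duncan \cite{Wynne2020}, who sought tests whose power withstands changes in the observation mesh. They defined the squared-exponential (SE-$T$) and inverse multi-quadric (IMQ-$T$) kernels on function spaces and proved them characteristic, so that the MMD test of \cite{Gretton2012} is consistent against each fixed alternative. They also showed that the central limit theorem for the statistic survives reconstruction of the curves when the mean reconstruction error is $o(n^{-1/2})$. In their interpolation examples this is ensured by taking $N$ to be a power of $n$. These results do not say how small a difference can be detected or how fine the mesh has to be, and the choice of a good kernel is named there as an open problem.

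For estimating the mean function, the trade-off between $n$ and $N$ was settled by Cai and Yuan \cite{Cai2011}, who found a phase transition between sparse and dense designs. We know of no counterpart for the whole law. Hall and Van Keilegom \cite{Hall2007} test after smoothing densely observed curves. Zhu and Wang \cite{Zhu2022} explain that equality of laws cannot be tested from sparse data, note that the sampling intensity needed by a presmoothed energy test is hard to pin down, and test equality of the pointwise marginals instead.

Sharp rates are known in neighbouring problems. Lei \cite{Lei2020} obtained the rate $(\log n)^{-r}$ for the Wasserstein error of the empirical measure of completely observed curves. Dedecker and Michel \cite{Dedecker2013} obtained the rate $(\log n)^{-1/2}$ for Gaussian deconvolution in Wasserstein distance in a fixed dimension. Optimality results for kernel tests \cite{Li2019,Kim2022,Hagrass2022} measure separation through densities or density ratios, whereas laws of random functions are often mutually singular. The known bounds of Wasserstein distances by MMD \cite{Vayer2023,Modeste2024} are stated on $\bbR^d$ and deteriorate as $d$ grows.

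We prove four results.
\begin{enumerate}
\item Our main result, Theorem \ref{thm:main}, gives the minimax separation radius up to constants, uniformly in $n$, $N$ and $\sigma$. There are three regimes, and one kernel permutation test is optimal in all of them.
\item The same rate governs estimation of the law, and testing when the two samples have different unknown designs and noise levels (Corollary \ref{cor:estimation}).
\item On any separable Hilbert space, the Wasserstein distance is bounded by the $M$-point quantisation error of one of the two laws plus a fixed power of $M$ times the energy MMD (Theorem \ref{thm:reverse}). On complete curves the energy test is consequently rate optimal at each individual law whose quantisation error decays slowly, such as Wiener measure.
\item For every bounded linear $T$, the SE-$T$ and IMQ-$T$ tests with a fixed or median bandwidth have a strictly worse exponent than the optimal one (Theorem \ref{thm:smooth}).
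\end{enumerate}

Sections \ref{sec:model} and \ref{sec:mmd} set up the model and the test. Section \ref{sec:reverse} compares MMD with the Wasserstein distance, Section \ref{sec:kernel} builds the kernel, and Section \ref{sec:minimax} contains the minimax theorem. Section \ref{sec:selection} treats smooth kernels and Section \ref{sec:conclusion} lists what remains open. All proofs are in the Appendix.

\section{Modelling of Discretely Observed Functional Data}\label{sec:model}

For probability measures on a real, separable Hilbert space write $m_2(P)=\int\norm{x}^2dP(x)$ and
\[
W(P,Q)=\sup\Big\{\int F\,dP-\int F\,dQ\colon F\text{ is $1$-Lipschitz}\Big\}.
\]
This is the $1$-Wasserstein distance, the smallest mean distance between coupled draws from $P$ and $Q$. It refers to no kernel and no density, and it equals $\norm{h}$ when $Q$ is the shift of $P$ by $h$. We write $\calN_v$ for the centred Gaussian law with covariance $vI$ on a Euclidean space, with $\calN_0$ the point mass at zero.

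Our curves lie in $L^2(\calD)$, where $\calD=[0,1]^p$. Fix $s>0$, let $\underline{s}$ be the largest integer strictly below $s$, and put $r=s/p$.

\begin{definition}\label{def:class}
The class $\calP_s$ consists of the laws on $L^2(\calD)$ of measurable processes $x$ with the following properties. The map $t\mapsto x(t)\in L^2(\Omega)$ has continuous partial derivatives $\partial^ix$ of all orders $0\le|i|\le\underline{s}$, these satisfy $\bbE[\partial^ix(t)^2]\le1$, and
\[
\bbE\big[(\partial^ix(t)-\partial^ix(t'))^2\big]\le\norm{t-t'}^{2(s-\underline{s})}\qquad\text{for }|i|=\underline{s}.
\]
\end{definition}

Only the mean and the covariance are restricted. For example, Brownian motion belongs to $\calP_{1/2}$. Since $x(t)$ is a mean-square limit of local averages, the law on $L^2(\calD)$ determines the finite dimensional distributions. Any two members of $\calP_s$ satisfy $W(P,Q)\le2$.

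A curve $x$ is observed through its \emph{record} $u=(t,y)$, where $t=(t_1,\ldots,t_N)\in\calD^N$ and
\[
y_a=x(t_a)+\sigma\zeta_a,\qquad a=1,\ldots,N.
\]
The errors $\zeta_a$ are independent standard Gaussian variables, $\sigma\ge0$, and the curves, points and errors are independent of one another. We write $x(t)$ also for the vector $(x(t_a))_{a=1}^N$. A \emph{design} is any rule, deterministic or random, for choosing the points of all the curves subject to this independence.

\begin{definition}
Fix $\kappa\in(0,1]$. A design is standard if either all curves are observed at the centres of the $N$ cells of a regular cubic grid, or all points of all curves are i.i.d.\ with a density taking values in $[\kappa,1/\kappa]$.
\end{definition}

We observe the records of $n\ge3$ independent curves from $P$ and of $n$ from $Q$, and test $H_0\colon P=Q$. Fix $\alpha,\beta>0$ with $\delta=1-\alpha-\beta>0$. A test has level $\alpha$ if it rejects with probability at most $\alpha$ whenever $P=Q\in\calP_s$. Its \emph{separation radius} is the infimum of the $\rho$ such that it rejects with probability at least $1-\beta$ whenever $P,Q\in\calP_s$ and $W(P,Q)\ge\rho$.

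Finally, fix an integer $\bar s\ge s$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(s,\bar s,p,\kappa,\alpha,\beta)$ and may change between occurrences.

\section{The Energy Kernel and Maximum Mean Discrepancy}\label{sec:mmd}

\subsection{The Energy Kernel}

For a kernel $k$ with feature map $\phi(u)=k(\cdot,u)$, $\MMD_k(P,Q)$ is the norm of $\int\phi\,d(P-Q)$ in the reproducing kernel Hilbert space. The \emph{energy kernel} on a Hilbert space is $k_E(x,x')=\norm{x}+\norm{x'}-\norm{x-x'}$. Its squared MMD is the energy distance \cite{Szekely2004,Lyons2013,Sejdinovic2013},
\begin{equation}\label{eq:energy}
\MMD_E(P,Q)^2=-\iint\norm{x-x'}\,d(P-Q)(x)\,d(P-Q)(x').
\end{equation}

\subsection{The Permutation Test}

Let $u_1,\ldots,u_{2n}$ be the pooled observations. A \emph{labelling} is a vector $w\in\{-1,1\}^{2n}$ with zero sum, and the true labelling $w^0$ is positive on the first sample. Put
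\[
\widehat{\MMD}_k(w)=\Big\lVert\frac1n\sum_{i=1}^{2n}w_i\phi(u_i)\Big\rVert .
\]
The permutation test rejects if the proportion of labellings with $\widehat{\MMD}_k(w)\ge\widehat{\MMD}_k(w^0)$ is at most $\alpha$. It has level $\alpha$ by exchangeability. We need only a crude bound on its power, of the kind developed in \cite{Kim2022}.

\begin{lemma}\label{lem:power}
Suppose that the two samples are i.i.d.\ from $P$ and $Q$, and that $\bbE[k(u,u)]\le V$ under both laws, where $V>0$. If $\MMD_k(P,Q)^2\ge32V/(\alpha\beta n)$, then the permutation test rejects with probability at least $1-\beta$.
\end{lemma}

\section{MMD and the Wasserstein Distance}\label{sec:reverse}

\subsection{An Inequality for Noisy Vectors}

To apply Lemma \ref{lem:power} we must show that laws which are far apart in $W$ have a large MMD after noise is added. The dimension $d$ will be as large as a multiple of $\log n$. We can thus afford a factor $e^{Cd}$, but not the factor $\eps^{-d}$ which comes from covering a ball at accuracy $\eps$.

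\begin{proposition}\label{prop:core}
Let $\mu,\nu$ be probability measures on $\bbR^d$ with finite second moments, and let $\calC\subset\bbR^d$ be a nonempty set of at most $M$ points. For all $v\ge0$ and $\eps\in(0,1]$,
\begin{align*}
W(\mu,\nu)\le{}&\big(2+m_2(\mu)+m_2(\nu)\big)\eps+8\int\dist(x,\calC)\,d\mu(x)+\frac{48e^{-d}}{\eps}\\
&+\Lambda\,\MMD_E(\mu*\calN_v,\nu*\calN_v),
\end{align*}
where $\Lambda=16\,\eps^{-3/2}M^{1/2}\exp\big(2d+5vd(d+\log M)/\eps^2\big)$.
\end{proposition}

The proof is a decomposition over scales in the tradition of Dudley \cite{Dudley1969}, with Gaussian smoothing in place of partitions. At each scale the smoothed $\mu$ is concentrated on $M$ balls of that scale, so passing from an $L^1$ norm to an $L^2$ norm costs only $M^{1/2}e^d$. The energy kernel is a mixture of Gaussian kernels of all bandwidths, and so it controls these $L^2$ norms simultaneously.

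\subsection{An Inequality on Hilbert Spaces}

The \emph{quantisation error} of $P$ is
\[
e_M(P)=\inf_{1\le|\calC|\le M}\int\dist(x,\calC)\,dP(x).
\]
A random projection followed by a Lipschitz extension, the device of Johnson and Lindenstrauss \cite{JL1984}, removes the dimension from Proposition \ref{prop:core}.

\begin{theorem}\label{thm:reverse}
Let $P,Q$ be probability measures on a real, separable Hilbert space with $m_2(P),m_2(Q)\le L$. For every integer $M\ge2$,
\[
W(P,Q)\le19\,e_M(P)+\frac{8(1+L)}{M}+240\,M^{26}\,\MMD_E(P,Q).
\]
\end{theorem}

No regularity is required of $Q$. We have not optimised the numbers, but the form of the bound is forced. The empirical measure of $M$ draws from $P$ is at Wasserstein distance at least $e_M(P)$ from $P$, while its MMD is $O(M^{-1/2})$ on average; this contrast is discussed in \cite{Bottou2017}. The same example shows that quantisation describes the difficulty of testing near any given law.

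\begin{corollary}\label{cor:local}
Suppose that the curves are observed completely and fix $P$ with $m_2(P)\le1$. Define the local radius of a test as the infimum of the $\rho$ such that its power at $(P,Q)$ is at least $1-\beta$ whenever $m_2(Q)\le4/\delta$ and $W(P,Q)\ge\rho$.
\begin{enumerate}
\item[(i)] Every test that rejects with probability at most $\alpha$ at $(P,P)$, even one that knows $P$, has local radius at least $e_{\lceil n^2/\delta\rceil}(P)$.
\item[(ii)] The permutation test with kernel $k_E$ has local radius at most $19\,e_{\lceil n^{1/54}\rceil}(P)+Cn^{-1/54}$, where $C$ depends only on $\alpha,\beta$.
\end{enumerate}
If $e_{M^2}(P)\ge c_Pe_M(P)>0$ for all $M\ge2$, then both bounds have order $e_n(P)$ as $n\to\infty$.
\end{corollary}

The last condition holds whenever $e_M(P)$ has the order of a negative power of $\log M$. For Brownian motion it has order $(\log M)^{-1/2}$ \cite{Dereich2003}.

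\section{Kernels on Discretised Functions}\label{sec:kernel}

\subsection{An Isotropic Reconstruction}

We would like to apply Proposition \ref{prop:core} to reconstructed curves. Random designs create two obstacles. Gaps between the points make least squares unstable. Moreover, the covariance of the reconstructed noise depends on the points, so the law of the reconstruction is not a convolution. We handle the first by refining only where the points allow it, and the second by filling up the noise with regression residuals.

Let $\calQ$ be the space of polynomials on $\bbR^p$ of degree less than $\bar s$. Let $V_l\subset L^2(\calD)$ consist of the functions that agree with a member of $\calQ$ on each half-open dyadic cube of side $2^{-l}$. Its dimension is $d_l=2^{pl}\dim\calQ$, so $d_l^{-r}$ is a constant multiple of $2^{-sl}$. Put $b=\kappa/2$. Given the points $t$ of one record, call a dyadic cube $I$ \emph{good} if
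\begin{equation}\label{eq:good}
\frac1N\sum_{t_a\in I}\pi(t_a)^2\ge b\int_I\pi^2\qquad\text{for all }\pi\in\calQ .
\end{equation}
This is a local form of the stability condition for least squares studied in \cite{Cohen2013}.

For $l\ge0$ with $2d_l\le N$, define a linear map $\calL_l\colon\bbR^N\to V_l$ as follows. If $\calD$ is not good, set $\calL_l=0$. Otherwise start from $\calD$, and split a cube whenever its side exceeds $2^{-l}$ and all its $2^p$ children are good. This ends in a partition into good cubes, which we call leaves. On each leaf, $\calL_ly$ is the least squares fit from $\calQ$ to the measurements in that leaf. By \eqref{eq:good}, $\norm{\calL_l}^2\le(bN)^{-1}$.

The space $E_l=\{h(t)\colon h\in V_l\}\subset\bbR^N$ has codimension at least $d_l$. Hence Gram--Schmidt orthogonalisation gives a linear map $U_l\colon\bbR^N\to V_l$, measurable in $t$, which vanishes on $E_l$ and satisfies $U_lU_l^*=I$. Our reconstruction is
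\[
\calR_l=\calL_l+\big((bN)^{-1}I-\calL_l\calL_l^*\big)^{1/2}U_l .
\]
Zhu and Wang \cite{Zhu2022} equalise the noise in two samples by adding simulated errors with an estimated variance. Here the added noise comes from the record itself, so $\sigma$ is not needed and the equalisation is exact.

\begin{proposition}\label{prop:recon}
Let the design be standard, let $x\sim P\in\calP_s$, and let $2d_l\le N$. Put $v=\sigma^2/(bN)$. Then $\calR_ly-\calR_lx(t)$ has law $\calN_v$ on $V_l$ and is independent of $(x,t)$. Furthermore,
\[
\bbE\norm{\calR_lx(t)-x}^2\le Cd_l^{-2r},\qquad\bbE\norm{U_lx(t)}^2\le CNd_l^{-2r}.
\]
\end{proposition}

The finite set required by Proposition \ref{prop:core} is supplied by a variant of the classical entropy bound for smooth functions.

\begin{lemma}\label{lem:quant}
For every $l\ge0$ there is a set $\calC_l\subset V_l$ with $\log|\calC_l|\le Cd_l$ such that $\int\dist(x,\calC_l)\,dP(x)\le Cd_l^{-r}$ for all $P\in\calP_s$. In particular $e_M(P)\le C(\log M)^{-r}$ for $M\ge2$.
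\end{lemma}

\subsection{The Multiresolution Energy Kernel}

\begin{definition}\label{def:kernel}
For records $u=(t,y)$ and $u'=(t',y')$ with reconstruction maps $\calR_l$ and $\calR_l'$, the multiresolution energy kernel is
\[
K(u,u')=\sum_{l\ge0\colon 2d_l\le N}d_l^{-1}\,k_E(\calR_ly,\calR_l'y').
\]
\end{definition}

This is a kernel, being a sum of kernels. It depends on the bounds $\bar s$ and $\kappa$, but not on $s$, $\sigma$, $n$ or the design density.

\section{The Minimax Separation Radius}\label{sec:minimax}

Define
\[
\rho(n,N,\sigma)=\min\Big\{1,\ (\log n)^{-r}+\Big(\frac{\sigma^2}{N\log n}\Big)^{\frac{r}{2r+2}}+N^{-r}\Big\}.
\]

\begin{theorem}\label{thm:main}
The following hold for all $n\ge3$, $N\ge1$ and $\sigma\ge0$.
\begin{enumerate}
\item[(i)] Under any design, every test of level $\alpha$ has separation radius at least $c\,\rho(n,N,\sigma)$.
\item[(ii)] Under a standard design, the permutation test with kernel $K$ has level $\alpha$ and separation radius at most $C\rho(n,N,\sigma)$.
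\end{enumerate}
For completely observed curves the optimal radius has order $(\log n)^{-r}$, and it is attained by the permutation test with kernel $k_E$.
\end{theorem}

\subsection{Influence of the Mesh}

For a fixed $\sigma>0$ there are two phase transitions, shown in Table \ref{tab:regimes}.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Regime & Points per curve & Radius\\
\midrule
Sparse & $N\lesssim(\log n)^{1/(2r+1)}$ & $N^{-r}$\\
Intermediate & $(\log n)^{1/(2r+1)}\lesssim N\lesssim(\log n)^{2r+1}$ & $(N\log n)^{-r/(2r+2)}$\\
Dense & $N\gtrsim(\log n)^{2r+1}$ & $(\log n)^{-r}$\\
\bottomrule
\end{tabular}
\caption{Order of the minimax separation radius at a fixed noise level.}
\label{tab:regimes}
\end{table}

Thus $N\gtrsim(\log n)^{2r+1}$ noisy points are necessary and sufficient for the rate of complete observation. For Brownian regularity the threshold is $(\log n)^2$. Without noise it is $\log n$ for every $r$. These thresholds concern the order of the radius, which asks less than the preservation of the limit distribution studied in \cite{Wynne2020}.

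The radius tends to zero whenever $n$ and $N$ both diverge, however slowly. The term $N^{-r}$ quantifies the obstruction described in \cite{Zhu2022}. In contrast with mean estimation \cite{Cai2011}, randomising the design does not remove it. Below the dense regime, as $N\to\infty$, the radius is of smaller order than the usual error $N^{-r/(2r+1)}$ for recovering one curve. The test then detects differences that are smaller than the error in the individual reconstructions.

\subsection{The Least Favourable Laws}

The second and third terms of the lower bound come from one pair of laws for the coefficients of $d$ disjoint bumps. A perturbation with only high frequencies is hard to see through Gaussian noise, as is well known in deconvolution \cite{Fan1991,Dedecker2013}. Perturbing the coordinates independently is not enough here, since each coordinate would then reveal the difference on its own. We couple the signs of the perturbations through a linear code, using the existence argument of Varshamov \cite{Varshamov1957} and the link between codes and limited independence \cite{Alon1986}. Every term of the difference then oscillates in a fixed fraction of the coordinates at once.

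\begin{lemma}\label{lem:code}
There are absolute constants $\lambda,C>0$, a probability density $f$ on $\bbR$, and a Schwartz function $g$ with $\norm{g}_1\le1$ and $\hat g=0$ on $[-1,1]$, with the following property. For each $d\ge32$ there are probability densities $\mu_0,\mu_1$ on $\bbR^d$ such that
\begin{enumerate}
\item[(a)] each coordinate has second moment at most $C$ under both;
\item[(b)] $W(\mu_0,\mu_1)\ge\sqrt d/8$;
\item[(c)] $\mu_1-\mu_0$ is a sum of at most $2^d$ terms $\prod_{j\in S}g(\theta_j)\prod_{j\notin S}f(\theta_j)$, each with $|S|>2\lambda d$.
\end{enumerate}
\end{lemma}

\subsection{Estimation and Unequal Measurement Schemes}

If the two samples are measured differently, as in an example of \cite{Hall2007} used in \cite{Wynne2020}, then the records are not exchangeable under $H_0$. The optimal radius can still be attained, by a test that uses $s$ and upper bounds on the noise levels.

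\begin{corollary}\label{cor:estimation}
Given $s$ and $\sigma$, there is an estimator $\widehat P$ based on $n$ records such that
\[
\bbE\,W(\widehat P,P)\le C\rho(n,N,\sigma)
\]
for all $P\in\calP_s$, all standard designs and all noise levels in $[0,\sigma]$. No estimator has a maximal risk of smaller order.

Suppose further that sample $i\in\{1,2\}$ has $n_i\ge3$ curves, $N_i$ points per curve, its own unknown standard design and its own unknown noise level in $[0,\sigma_i]$. Then the minimax separation radius has order $\rho(n_1,N_1,\sigma_1)+\rho(n_2,N_2,\sigma_2)$.
\end{corollary}

\section{Consequences for Kernel Selection}\label{sec:selection}

With bandwidth $\gamma$, the SE-$T$ and IMQ-$T$ kernels of \cite{Wynne2020} are
\[
\exp\Big(-\frac{\norm{Tx-Tx'}^2}{2\gamma^2}\Big)\qquad\text{and}\qquad\Big(1+\frac{\norm{Tx-Tx'}^2}{\gamma^2}\Big)^{-1/2}.
\]
The median heuristic takes $\gamma^2$ to be the median of $\norm{Tx-Tx'}^2$ over pairs from the pooled sample. The next theorem gives these tests the advantage of complete, noiseless curves.

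\begin{theorem}\label{thm:smooth}
Let $T\ne0$ be a bounded linear map from $L^2(\calD)$ to a Hilbert space. Let $\gamma$ be fixed or given by the median heuristic, and suppose that the curves are observed completely. There are $P_n,Q_n\in\calP_s$ with
\[
W(P_n,Q_n)\ge c(\log n)^{-\frac{r}{2r+2}}
\]
against which the power of the SE-$T$ permutation test tends to $\alpha$. The same holds for the IMQ-$T$ test with $W(P_n,Q_n)\ge c(\log n)^{-r/(r+1)}$. Here $c$ may also depend on $T$ and on the fixed bandwidth.
\end{theorem}

The optimal exponent is $r$. However smooth the curves are, the exponent of SE-$T$ stays below $1/2$ and that of IMQ-$T$ stays below $1$. For Brownian regularity the energy kernel attains $1/2$, while IMQ-$T$ attains at most $1/3$ and SE-$T$ at most $1/6$. The bound for SE-$T$ is the middle term of $\rho$ with $\sigma^2/N$ of order one: a fixed bandwidth blurs the curves as white noise of a fixed intensity would. For worst-case detection, this favours a kernel that puts weight on arbitrarily small bandwidths.

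\section{Conclusion}\label{sec:conclusion}

We have found the minimax radius for testing equality of the laws of two discretely observed random functions, together with a kernel that attains it adaptively. The logarithmic rates are intrinsic to the problem. They describe the hardest alternatives, and are compatible with the high power reported in \cite{Wynne2020} against structured ones such as mean shifts.

Several questions remain. Our constants are not sharp, and we have not studied the kernel numerically. The laws behind the intermediate term have all moments but are neither bounded nor Gaussian, so that term may be smaller on those subclasses. Theorem \ref{thm:smooth} does not cover nonlinear or data-dependent $T$, or bandwidths that shrink with $n$.

\appendix
\section{Appendix}

\subsection{Standard Inequalities}

Throughout, $Z$ is a standard Gaussian vector in $\bbR^d$. Chernoff's method gives
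\begin{equation}\label{eq:chi}
\bbP(\norm{Z}^2>z)\le e^{d/2-z/4},\qquad\bbP(\norm{Z}^2\le d/4)\le(e^{3/4}/4)^{d/2}\le e^{-d/4}.
\end{equation}
If $Y$ has $d$ independent centred coordinates in $[-1,1]$, and $\calC\subset\{-1,1\}^d$ has $\log|\calC|\le d/32$, then Hoeffding's lemma gives
\begin{equation}\label{eq:max}
\bbE\max_{c\in\calC}\langle c,Y\rangle\le\sqrt{2d\log|\calC|}\le d/4 .
\end{equation}
A uniformly random labelling has $\bbE[w_iw_j]=-1/(2n-1)$ for $i\ne j$. Hence, for fixed vectors $\phi_i$ in a Hilbert space,
\begin{equation}\label{eq:perm}
\bbE_w\Big\lVert\sum_{i=1}^{2n}w_i\phi_i\Big\rVert^2\le2\sum_{i=1}^{2n}\norm{\phi_i}^2 .
\end{equation}
We also use the matrix Chernoff bound \cite{Tropp2012}. Let $G$ be a sum of independent positive semi-definite $m\times m$ matrices, each of norm at most $B$, and suppose that $\lambda_{\min}(\bbE G)\ge\kappa$. Then
\begin{equation}\label{eq:chernoff}
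\bbP\big(\lambda_{\min}(G)\le\kappa/2\big)\le m\,e^{-\kappa/(8B)}.
\end{equation}

\subsection{Proof for Section \ref{sec:mmd}}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:power}}]
Put $\Delta=\MMD_k(P,Q)$. The vector $n^{-1}\sum_iw_i^0\phi(u_i)$ has a mean of norm $\Delta$ and total variance at most $2V/n$. So $\widehat{\MMD}_k(w^0)\ge\Delta/2$ except with probability at most $8V/(n\Delta^2)\le\beta/2$. By Markov's inequality, $\sum_ik(u_i,u_i)\le4nV/\beta$ except with probability at most $\beta/2$. When both hold, \eqref{eq:perm} gives $\bbE_w[\widehat{\MMD}_k(w)^2]\le8V/(\beta n)$. The proportion of labellings whose statistic is at least $\Delta/2$ is then at most $32V/(\beta n\Delta^2)\le\alpha$, and the test rejects.
\end{proof}

\subsection{Proofs for Section \ref{sec:reverse}}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:core}}]
Let $\eta=\mu-\nu$, with Fourier transform $\hat\eta$. For $h>0$ put
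\begin{equation}\label{eq:Dh}
D_h^2=\iint e^{-\norm{x-x'}^2/(4h^2)}d\eta(x)\,d\eta(x')=\bbE\Big|\hat\eta\Big(\frac{Z}{\sqrt2h}\Big)\Big|^2=(4\pi h^2)^{d/2}\norm{\eta*\calN_{h^2}}_2^2 .
\end{equation}
Define $\widetilde D_h$ in the same way from $\eta*\calN_v$, and write $\Delta=\MMD_E(\mu*\calN_v,\nu*\calN_v)$.

\emph{Step 1: decomposition over scales.} Put $\eps_j=2^j\eps$, $h_j=\eps_j/\sqrt d$ and $\eta_j=\eta*\calN_{h_j^2}$. Let $J\ge0$ be the least integer with $\eps_J\ge1/\eps$, so that $\sum_{j\le J}\eps_j\le4/\eps$.

Let $F$ be $1$-Lipschitz with $F(0)=0$. Since $(\norm{x}-1/\eps)_+\le\eps\norm{x}^2/4$, truncating $F$ at $\pm1/\eps$ changes $\int F\,d\eta$ by at most $\eps(m_2(\mu)+m_2(\nu))/4$. The truncated function, still denoted by $F$, is $1$-Lipschitz, so $\norm{F-F*\calN_{h^2}}_\infty\le h\sqrt d$. As $\eta_{j+1}=\eta_j*\calN_{3h_j^2}$,
\[
\Big|\int F\,d(\eta-\eta_0)\Big|\le2\eps,\quad\Big|\int F\,d(\eta_j-\eta_{j+1})\Big|\le\sqrt3\,\eps_j\norm{\eta_j}_1,\quad\Big|\int F\,d\eta_J\Big|\le\eps_J\norm{\eta_J}_1 .
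\]
Summing,
\begin{equation}\label{eq:scales}
W(\mu,\nu)\le\big(2+m_2(\mu)+m_2(\nu)\big)\eps+2\sum_{j=0}^J\eps_j\norm{\eta_j}_1 .
\end{equation}

\emph{Step 2: from $L^1$ to $L^2$.} Let $B_j=\{x\colon\dist(x,\calC)\le4\eps_j\}$. By \eqref{eq:chi} with $z=9d$,
\[
(\mu*\calN_{h_j^2})(B_j^c)\le\mu\big(\dist(\cdot,\calC)>\eps_j\big)+e^{-d}.
\]
A ball of radius $R$ has volume at most $(2\pi eR^2/d)^{d/2}$, so $|B_j|\le M(32\pi eh_j^2)^{d/2}$. The integral of $\eta_j$ is zero and its positive part is at most $\mu*\calN_{h_j^2}$. By the Cauchy--Schwarz inequality on $B_j$, \eqref{eq:Dh} and $(8e)^{1/4}\le e$,
\[
\norm{\eta_j}_1=2\int(\eta_j)_+\le2\Big(\mu\big(\dist(\cdot,\calC)>\eps_j\big)+e^{-d}+M^{1/2}e^dD_{h_j}\Big).
\]
For every $R\ge0$ we have $\sum_j\eps_j\mathbf{1}\{R>\eps_j\}\le2R$. Therefore
\begin{equation}\label{eq:L2}
2\sum_{j=0}^J\eps_j\norm{\eta_j}_1\le8\int\dist(x,\calC)\,d\mu(x)+\frac{16}{\eps}\Big(e^{-d}+M^{1/2}e^d\sup_{h\ge h_0}D_h\Big).
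\end{equation}

\emph{Step 3: the noise.} Convolution with $\calN_v$ multiplies $|\hat\eta(\omega)|^2$ by $e^{-v\norm{\omega}^2}$. Split the expectation in \eqref{eq:Dh} according to whether $\norm{Z}^2$ exceeds $z=18d+4\log M$. Using $|\hat\eta|\le2$ and \eqref{eq:chi}, for $h\ge h_0$,
\begin{equation}\label{eq:noise}
D_h\le2e^{d/4-z/8}+e^{vz/(4h^2)}\widetilde D_h\le2M^{-1/2}e^{-2d}+e^{5vd(d+\log M)/\eps^2}\widetilde D_h .
\end{equation}

\emph{Step 4: the energy kernel.} For $R\ge0$ we have $R=\frac{2}{\sqrt\pi}\int_0^\infty(1-e^{-R^2/(4h^2)})\,dh$. With \eqref{eq:energy} this gives $\Delta^2=\frac2{\sqrt\pi}\int_0^\infty\widetilde D_h^2\,dh$. By the last expression in \eqref{eq:Dh} and Young's inequality, $h^{-d}\widetilde D_h^2$ is non-increasing. Hence
\[
\Delta^2\ge\widetilde D_h^2\int_0^h(h'/h)^d\,dh'=\frac{h\widetilde D_h^2}{d+1}.
\]
For $h\ge h_0$ it follows that $\widetilde D_h^2\le(d+1)\sqrt d\,\Delta^2/\eps\le e^{2d}\Delta^2/\eps$. Substituting this into \eqref{eq:noise}, then \eqref{eq:L2}, then \eqref{eq:scales} gives the result.
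\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:reverse}}]
Orthogonal projection increases neither $m_2$ nor $e_M$. Along finite rank projections increasing to the identity, $W$ and $\MMD_E$ converge by dominated convergence. We may therefore assume that the space has finite dimension.

Fix $\calC$ with at most $M$ points and put $\bar e=\int\dist(x,\calC)\,dP(x)$. Let $d=\lceil12\log M\rceil$, and let $G$ be a matrix with $d$ rows and independent centred Gaussian entries of variance $1/d$. Then $Gx$ has the law of $\norm{x}Z/\sqrt d$.

Let $F$ be $1$-Lipschitz with $F(0)=0$. Truncate it at $\pm M$, which changes $\int F\,d(Q-P)$ by at most $L/(2M)$. Define a $2$-Lipschitz function on $\bbR^d$ by
\[
F_G(z)=\min_{c\in\calC}\big\{F(c)+2\norm{z-Gc}\big\}.
\]
Choosing the $c$ nearest to $x$ gives $\bbE F_G(Gx)\le F(x)+3\,\dist(x,\calC)$.

For a bound in the other direction, fix $x$. By \eqref{eq:chi}, with probability at least $1-Me^{-d/4}\ge1-M^{-2}$ we have $2\norm{G(x-c)}\ge\norm{x-c}$ for all $c\in\calC$, and then $F_G(Gx)\ge F(x)$. In every case $F_G(Gx)\ge-M\ge F(x)-2M$. So $\bbE F_G(Gx)\ge F(x)-2/M$. Integrating the first bound under $P$ and the second under $Q$,
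\[
\int F\,d(Q-P)\le3\bar e+\frac2M+2\,\bbE\,W(G_\#P,G_\#Q).
\]

Apply Proposition \ref{prop:core} to $G_\#P$, $G_\#Q$ and $G\calC$, with $v=0$ and $\eps=1/M$, and average over $G$. We have $\bbE\norm{Gx}^2=\norm{x}^2$ and $\bbE\norm{Gx}=c_d\norm{x}$ with $c_d\le1$. By \eqref{eq:energy} and Jensen's inequality, $\bbE\,\MMD_E(G_\#P,G_\#Q)\le\MMD_E(P,Q)$. Also $48Me^{-d}\le1/M$ and $\Lambda\le16e^2M^{26}\le120M^{26}$. Thus
\[
\bbE\,W(G_\#P,G_\#Q)\le\frac{3+2L}{M}+8\bar e+120M^{26}\MMD_E(P,Q).
\]
Collect the terms, then take the supremum over $F$ and the infimum over $\calC$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:local}}]
Part (i) is the collision argument familiar from distribution testing, see for example \cite{DoBa2011}. Let $M=\lceil n^2/\delta\rceil$ and let $Q$ be the empirical measure of $M$ independent draws from $P$. A sample from $Q$ is obtained by choosing $n$ uniform indices. These are distinct except with probability at most $n^2/(2M)\le\delta/2$. Given that they are distinct, the sample, averaged over $Q$, is i.i.d.\ from $P$. Therefore
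\begin{equation}\label{eq:birthday}
\bbE_Q\big[\text{power at }(P,Q)\big]\le\alpha+\delta/2 .
\end{equation}
Since $\bbP(m_2(Q)>4/\delta)\le\delta/4$ and $(1-\beta)(1-\delta/4)>\alpha+\delta/2$, some realisation has $m_2(Q)\le4/\delta$ and power below $1-\beta$. It is supported on at most $M$ points, so $W(P,Q)\ge e_M(P)$.

For (ii), Lemma \ref{lem:power} with $V=4/\sqrt\delta$ shows that the power can be below $1-\beta$ only if $\MMD_E(P,Q)\le Cn^{-1/2}$. Theorem \ref{thm:reverse} with $M=\lceil n^{1/54}\rceil$ then gives $W(P,Q)\le19e_M(P)+Cn^{-1/54}$.

For the last assertion, iterating the hypothesis shows that $e_M(P)$ is bounded below by a multiple of a negative power of $\log M$, so $n^{-1/54}$ is negligible. A bounded number of squarings takes $\lceil n^{1/54}\rceil$ beyond $\lceil n^2/\delta\rceil$, so the two quantisation errors have the same order as $e_n(P)$.
\end{proof}

\subsection{Proofs for Section \ref{sec:kernel}}

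Let $x\sim P\in\calP_s$ and let $I$ be a dyadic cube of side $2^{-j}$. Taylor's theorem for maps into $L^2(\Omega)$ gives a random polynomial $\pi_I\in\calQ$, which is a function of $x$ alone, such that
\begin{equation}\label{eq:taylor}
\sup_{t\in I}\bbE\big[(x(t)-\pi_I(t))^2\big]\le C2^{-2sj}.
\end{equation}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:recon}}]
The fit on a leaf $I$ depends on $y$ only through its inner products with the vectors $(\pi\mathbf 1_I)(t)$, $\pi\in\calQ$, and these lie in $E_l$. So $\calL_l$ vanishes on $E_l^\perp$, which contains the range of $U_l^*$. Hence $\calL_lU_l^*=0$ and $\calR_l\calR_l^*=(bN)^{-1}I$. Given $(x,t)$, the vector $\sigma\calR_l\zeta$ therefore has law $\calN_v$, which proves the first assertion.

Let $x_l\in V_l$ equal $\pi_I$ on each cube $I$ of side $2^{-l}$. Then $U_lx_l(t)=0$, so by \eqref{eq:taylor}
\[
\bbE\norm{U_lx(t)}^2\le\bbE\norm{x(t)-x_l(t)}^2\le CN2^{-2sl}.
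\]
The square root in the definition of $\calR_l$ has norm at most $(bN)^{-1/2}$. It thus remains to show that $\bbE\norm{\calL_lx(t)-x}^2\le C2^{-2sl}$.

Let $N_I$ be the number of points in a dyadic cube $I$. If $N|I|\ge1$, then
\begin{equation}\label{eq:design}
\bbE[N_I^2]\le C(N|I|)^2,\qquad\bbP(I\text{ is not good})\le Ce^{-cN|I|}.
\end{equation}
The first bound is immediate for both standard designs. For i.i.d.\ points, write the left side of \eqref{eq:good} as a quadratic form in a basis of $\calQ$ that is orthonormal in $L^2(I)$. Its matrix is a sum of $N$ independent terms of norm at most $C/(N|I|)$, and its mean has smallest eigenvalue at least $\kappa$, so \eqref{eq:chernoff} applies. For the grid, the left side of \eqref{eq:good} is a Riemann sum. By rescaling and equivalence of norms on $\calQ$, its relative error is at most $C(N|I|)^{-1/p}$. So $I$ is good once $N|I|$ exceeds a constant, which gives \eqref{eq:design}.

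On a leaf $I$ of side $2^{-j}$, least squares reproduces $\pi_I$. By \eqref{eq:good},
\[
\norm{\calL_lx(t)-x}_{L^2(I)}^2\le2\norm{x-\pi_I}_{L^2(I)}^2+\frac{2}{bN}\sum_{t_a\in I}(x(t_a)-\pi_I(t_a))^2 .
\]
Given $t$, the right side has expectation at most $C2^{-2sj}(|I|+N_I/N)$. The leaves with $j=l$ therefore contribute at most $C2^{-2sl}$ in total.

A cube with $j<l$ is a leaf only if one of its children is not good. As $N\ge2^{pl}$, \eqref{eq:design} and the Cauchy--Schwarz inequality give
\[
\bbE\big[\mathbf 1\{I\text{ is a leaf}\}(|I|+N_I/N)\big]\le C|I|\exp(-c2^{p(l-j)}).
\]
These leaves contribute at most $C\sum_{j<l}2^{-2sj}\exp(-c2^{p(l-j)})\le C2^{-2sl}$. Finally, the event that $\calD$ is not good contributes at most $Ce^{-cN}\bbE\norm{x}^2\le C2^{-2sl}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:quant}}]
Let $\tau\in(0,1]$. In the ball of radius $1/\tau$ in $\bbR^d$, take a maximal $\tau$-separated set containing zero. It has at most $(3/\tau^2)^d$ points. If $\bbE\norm{Y}^2\le1$, then the mean distance from $Y$ to this set is at most $\tau+\bbE[\norm{Y}\mathbf 1\{\norm{Y}>1/\tau\}]\le2\tau$.

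Let $\Pi_j$ be the orthogonal projection onto $V_j$, with $\Pi_{-1}=0$. By \eqref{eq:taylor} and $\bbE\norm{x}^2\le1$, both $x-\Pi_jx$ and $(\Pi_j-\Pi_{j-1})x$ have root mean square norm at most $C2^{-sj}$. For $0\le j\le l$, approximate $(\Pi_j-\Pi_{j-1})x\in V_j$ by the set above with $\tau_j=2^{-(s+1)(l-j)}$, scaled by $C2^{-sj}$. Let $\calC_l$ be the Minkowski sum of these sets. Then
\[
\bbE\,\dist(x,\calC_l)\le C2^{-sl}+C\sum_{j\le l}2^{-sj}\tau_j\le C2^{-sl},
\]
and $\log|\calC_l|\le d_l\sum_{j\le l}2^{-p(l-j)}\log(3/\tau_j^2)\le Cd_l$. For the last assertion take the largest $l$ with $Cd_l\le\log M$, and use $e_M(P)\le1$ if there is none.
\end{proof}

\subsection{Proofs for Section \ref{sec:minimax}}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:code}}]
Let $f$ be the squared modulus of the Fourier transform of a nonzero smooth function supported in $(-1/2,1/2)$, normalised to have integral one. Then $f$ is a Schwartz density and $\hat f$ is supported in $(-1,1)$. Put $g(\theta)=f(\theta)\cos2\theta$. Then $|g|\le f$, $\hat g=0$ on $[-1,1]$, and
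\[
\int f(\theta)\cos2\theta\,d\theta=0,\qquad\int g(\theta)\cos2\theta\,d\theta=\frac12 .
\]
In particular $f+g$ and $f-g$ are probability densities bounded by $2f$.

Choose $\lambda\in(0,1/4)$ with $(e/(2\lambda))^{2\lambda}<2^{1/64}$, and let $m=\lfloor d/32\rfloor\ge d/64$. Let $H$ be a uniformly random $m\times d$ matrix over $\mathbb F_2$. A nonempty $S\subset\{1,\ldots,d\}$ has $H\mathbf 1_S=0$ with probability $2^{-m}$. There are at most $(e/(2\lambda))^{2\lambda d}<2^m$ sets with $|S|\le2\lambda d$. We can therefore fix $H$ such that $H\mathbf 1_S\ne0$ whenever $0<|S|\le2\lambda d$.

For $z\in\mathbb F_2^m$ put $c_j(z)=(-1)^{(z^\top H)_j}$, and define
\[
\mu_0(\theta)=\prod_{j=1}^df(\theta_j),\qquad\mu_1(\theta)=2^{-m}\sum_{z}\prod_{j=1}^d\big(f(\theta_j)+c_j(z)g(\theta_j)\big).
\]
Property (a) is clear. Property (c) follows on expanding the product, because $2^{-m}\sum_z\prod_{j\in S}c_j(z)=\mathbf 1\{H\mathbf 1_S=0\}$. For (b), the function $F(\theta)=\max_z\sum_jc_j(z)\cos2\theta_j$ is $2\sqrt d$-Lipschitz. Its mean is at least $d/2$ under each component of $\mu_1$, and at most $d/4$ under $\mu_0$ by \eqref{eq:max}.
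\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Put
\[
d_*=\min\Big\{\log n,\ N,\ \Big(\frac{N\log n}{\sigma^2}\Big)^{\frac1{2r+2}}\Big\},\qquad d_+=\max\{1,d_*\},
\]
where the third entry is infinite if $\sigma=0$. Then $d_+\le\log n$ and $d_+^{-r}\le\rho(n,N,\sigma)\le3d_+^{-r}$.

\emph{Upper bound.} Under $H_0$ the records are i.i.d., so the test has level $\alpha$. We will choose a small $c_0\le1/2$ and then a large $C_0\ge d_0/c_0$. If $d_*\le C_0$ there is nothing to prove, because no radius exceeds $2$. Otherwise let $l$ be the largest level with $d_l\le c_0d_*$, and put $d=d_l$ and $\eps=d^{-r}$. Then $2d\le N$ and $(\log n)^{-r}\le\eps\le C\rho(n,N,\sigma)$.

Let $\mu$ and $\nu$ be the laws of $\calR_lx(t)$ on $V_l\cong\bbR^d$ under $P$ and $Q$. By Proposition \ref{prop:recon} and Lemma \ref{lem:quant},
\[
W(P,\mu)+W(Q,\nu)+\int\dist(x,\calC_l)\,d\mu(x)\le C\eps,\qquad m_2(\mu)+m_2(\nu)\le C .
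\]
Apply Proposition \ref{prop:core} with $\calC_l$ and $v=\sigma^2/(bN)$. We have $e^{-d}/\eps\le C\eps$ and $\log|\calC_l|\le Cd$. With constants that do not depend on $c_0$,
\begin{equation}\label{eq:Lambda}
\sqrt d\,\Lambda\le\exp\Big(Cd+C\frac{\sigma^2d^{2r+2}}{N}\Big)\le n^{2Cc_0}\le n^{1/4},
\end{equation}
where the last inequality fixes $c_0$. The laws of $\calR_ly$ in the two samples are $\mu*\calN_v$ and $\nu*\calN_v$. Let $\Delta$ be the MMD for $K$ between the two laws of a record. Squared MMD is additive in the kernel, so $\Delta^2\ge d^{-1}\MMD_E(\mu*\calN_v,\nu*\calN_v)^2$. We conclude that
\[
W(P,Q)\le C_1\eps+n^{1/4}\Delta .
\]
If $W(P,Q)\ge(C_1+1)\eps$, then $\Delta^2\ge n^{-1/2}(\log n)^{-2r}$.

Since $d_*\ge1$ we have $v\le(\log n)/b$. Proposition \ref{prop:recon} then gives
\[
\bbE[K(u,u)]\le C\sum_{j\ge0}d_j^{-1}\big(1+\sqrt{vd_j}\big)\le C\sqrt{\log n}.
\]
As $\log n>C_0$, the hypothesis of Lemma \ref{lem:power} holds when $C_0$ is large. This proves (ii).

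\emph{Bump functions.} Let $B\ge32$ be a large constant. Let $q$ be the least integer with $d:=q^p\ge Bd_+$, so that $d\le2^pBd_+$. Fix a nonzero smooth $\psi$ with compact support in $(0,1)^p$ and $|\psi|\le1$. Divide $\calD$ into $d$ cubic cells, and let $\psi_j$ be the translate of $\psi(q\,\cdot)$ supported in cell $j$. For a small $a_0\in(0,1]$ put
\begin{equation}\label{eq:bumps}
x_\theta=a_0d^{-r}\sum_{j=1}^d\theta_j\psi_j,\qquad\text{so that}\qquad\norm{x_\theta-x_{\theta'}}=a_0\norm{\psi}\,d^{-r-1/2}\norm{\theta-\theta'}.
\end{equation}
Suppose that $\theta$ is random with $\max_j\bbE[\theta_j^2]\le C$. At most one bump is active at any point, so derivatives of $x_\theta$ of order $i\le\underline s+1$ have $L^2(\Omega)$ norm at most $Ca_0q^{i-s}$. The increments of those of order $\underline s$ have norm at most
\[
Ca_0q^{\underline s-s}\min\{1,q\norm{t-t'}\}\le Ca_0\norm{t-t'}^{s-\underline s}.
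\]
So the law of $x_\theta$ lies in $\calP_s$ when $a_0$ is a small constant. For (i) it suffices to find two laws of $\theta$ at distance at least $\sqrt d/8$ against which the given test has power below $1-\beta$. Indeed, by \eqref{eq:bumps} the laws of $x_\theta$ are then at distance at least $cd^{-r}\ge c\rho(n,N,\sigma)$.

\emph{Lower bound when $d_*=\log n$.} Let $\mu$ be uniform on $\{-1,1\}^d$, and let $\nu$ be the empirical measure of $M=\lceil n^2/\delta\rceil$ draws from $\mu$. A test based on records is a randomised test based on curves. So by \eqref{eq:birthday}, the power is below $1-\beta$ for some realisation of $\nu$. For large $B$ we have $\log M\le d/32$. The function $\theta\mapsto\max_c\langle c,\theta\rangle$, where $c$ ranges over the atoms of $\nu$, is $\sqrt d$-Lipschitz. Its mean is $d$ under $\nu$, and at most $d/4$ under $\mu$ by \eqref{eq:max}. Hence $W(\mu,\nu)\ge3\sqrt d/4$.

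\emph{Lower bound in the other two cases.} Let $P$ and $Q$ be the laws of $x_\theta$ under $\mu_0$ and $\mu_1$ from Lemma \ref{lem:code}. Condition on the points of all the curves and consider one record, with $N_j$ points in cell $j$. Given $\theta$, measurements in different cells are independent, and those in cell $j$ depend on $\theta_j$ alone. The law of $y$ is thus the image of the law of $\theta$ under a product of $d$ Markov kernels.

Let $\Gamma_j\le1$ be the total variation norm of the image of $g$ under kernel $j$. If $\psi_j$ vanishes at all the points, then $\Gamma_j=|\int g|=0$. Otherwise the least squares estimate of $\theta_j$ is sufficient, and it is Gaussian with mean $\theta_j$ and variance $\tau_j^2\ge\sigma^2d^{2r}/N_j$. Hence $\Gamma_j\le\norm{g*\calN_{\tau_j^2}}_1$. By the Cauchy--Schwarz inequality and Plancherel's theorem, $\norm{h}_1\le C(\norm{\hat h}_2+\norm{\hat h'}_2)$ for Schwartz functions $h$. As $\hat g$ vanishes on $[-1,1]$, it follows that
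\[
\Gamma_j\le Ce^{-\tau_j^2/4}.
\]

Call cell $j$ light if $N_j\le N/(\lambda d)$. At most $\lambda d$ cells are not light, so each set $S$ in Lemma \ref{lem:code}(c) contains at least $\lambda d$ light cells. The image of the term indexed by $S$ has norm $\prod_{j\in S}\Gamma_j$. The two laws of $y$ therefore differ in total variation by at most
\begin{equation}\label{eq:tv}
2^d\Big(C\exp\Big(-\frac{\lambda\sigma^2d^{2r+1}}{4N}\Big)\Big)^{\lambda d}\le\exp\Big(C_2d-c_2\frac{\sigma^2d^{2r+2}}{N}\Big),
\end{equation}
where $c_2,C_2$ are absolute constants.

If $d_*=N$ and $B>1/\lambda$, then every light cell is empty, and the two laws of $y$ coincide. If $d_*=(N\log n/\sigma^2)^{1/(2r+2)}$, then $\sigma^2d^{2r+2}/N\ge B^{2r+2}\log n$, while $d\le2^pB\log n$. For large $B$, \eqref{eq:tv} is then below $\delta/n$. In both cases the laws of the full data under $(P,P)$ and $(P,Q)$ differ by less than $\delta$ in total variation. The power at $(P,Q)$ is therefore below $\alpha+\delta=1-\beta$, which proves (i).

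\emph{Complete observation.} The argument for the case $d_*=\log n$ applies to complete curves and gives the lower bound. The upper bound follows from Corollary \ref{cor:local}(ii) and Lemma \ref{lem:quant}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:estimation}}]
Take $d_*,l,d,\eps,\mu$ from the proof of the upper bound in Theorem \ref{thm:main}, computed with the bound $\sigma$. If $d_*\le C_0$, the point mass at zero is a suitable estimator. Otherwise let $\sigma'\le\sigma$ be the true noise level and put $v=\sigma'^2/(bN)\le C\log n$. Let $\mu_n$ be the empirical measure of the $n$ reconstructions $\calR_ly$, and let $\hat v$ be the sample mean of $\norm{U_ly}^2/(bNd)$.

We have $U_ly=U_lx(t)+\sigma'Z$ with $Z$ independent of $(x,t)$. Expanding the square and using Proposition \ref{prop:recon},
\[
d\,\bbE|\hat v-v|\le C\eps^2+C\eps\sqrt{v/n}+v\sqrt{2d/n}\le C\eps^2,
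\]
since $d\le\log n$ and $\eps\ge(\log n)^{-r}$.

Let $L$ be the constant that bounds $m_2(\mu)$. For $v'\ge0$ and laws $\nu$ on $V_l$ with $m_2(\nu)\le L$, put
\[
J(\nu,v')=n^{1/2}\MMD_E(\nu*\calN_{v'},\mu_n)^2+d\,|v'-\hat v| .
\]
Let $(\widehat P,\tilde v)$ come within $\eps^2$ of the infimum of $J$. The choice can be made measurably from a countable dense family, since $\MMD_E^2\le2W$ makes $J$ continuous. We have $\bbE J(\mu,v)\le Cn^{-1/2}(1+\sqrt{dv})+C\eps^2\le C\eps^2$. By the triangle inequality,
\[
\Delta^2:=n^{1/2}\MMD_E(\widehat P*\calN_{\tilde v},\mu*\calN_v)^2+d\,|\tilde v-v|
\]
satisfies $\bbE[\Delta^2]\le C\eps^2$.

Put $v_0=\min\{v,\tilde v\}$, $\mu'=\mu*\calN_{v-v_0}$ and $\nu'=\widehat P*\calN_{\tilde v-v_0}$. These laws lie within Wasserstein distance $\Delta$ of $\mu$ and $\widehat P$, and have second moments at most $L+\Delta^2$. Apply Proposition \ref{prop:core} to $\mu',\nu'$ with $\calC_l$ and $v_0$. As $v_0\le\sigma^2/(bN)$, \eqref{eq:Lambda} still holds, and so
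\[
W(\widehat P,P)\le C(\eps+\Delta+\eps\Delta^2).
\]
Taking expectations proves the risk bound.

Now let estimators $\widehat P,\widehat Q$ for the two samples have maximal risks with sum $R$. By Markov's inequality, the test that rejects when $W(\widehat P,\widehat Q)>R/\alpha$ has level $\alpha$ and separation radius at most $R/\alpha+R/\beta$. With Theorem \ref{thm:main}(i), this gives the lower bound for estimation. With the estimator above, it gives the upper bound for unequal schemes. Finally, the proof of Theorem \ref{thm:main}(i) changes the law of only one sample and uses nothing about how the other is observed. Applying it to each sample in turn gives the lower bound $c\max_i\rho(n_i,N_i,\sigma_i)$.
\end{proof}

\subsection{Proof for Section \ref{sec:selection}}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:smooth}}]
In this proof the constants may also depend on $T$ and on the fixed bandwidth.

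\emph{Step 1: the alternatives.} Polynomials are dense in $L^2(\calD)$, so there is a polynomial $x_0$ with $Tx_0\ne0$. Scale it so that the point mass at $2x_0$ lies in $\calP_s$. In \eqref{eq:bumps}, take $\psi$ to be a multiple of a sufficiently high derivative of a bump function, so that every $\psi_j$ is orthogonal to $x_0$.

Let $d$ be the least $p$-th power of an integer exceeding $B(\log n)^{1/(2r+2)}$ for SE-$T$, or $B(\log n)^{1/(r+1)}$ for IMQ-$T$, with $B$ large. Let $\xi$ be uniform on $\{-1,0,1\}$ and independent of $\theta$. Define $P_n$ and $Q_n$ as the laws of $\xi x_0+x_\theta/2$ under $\mu_0$ and $\mu_1$ from Lemma \ref{lem:code}. Both lie in $\calP_s$, and projecting onto the span of the $\psi_j$ shows that $W(P_n,Q_n)\ge cd^{-r}$.

Write $x_1,\ldots,x_{2n}$ for the pooled curves, so that $\bbE\norm{x_i-\xi_ix_0}^2\le Cd^{-2r}\to0$. The proportions of pairs with $|\xi_i-\xi_j|=0,1,2$ tend to $1/3,4/9,2/9$. The median bandwidth therefore tends in probability to $\gamma_0=\norm{Tx_0}$, and it does not depend on the labelling. If the bandwidth is fixed, call it $\gamma_0$. Put $\Gamma=[\gamma_0/2,2\gamma_0]$.

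\emph{Step 2: the population MMD.} Let $\gamma\in\Gamma$. As a function of $(\xi-\xi',\theta-\theta')$, the SE-$T$ kernel is the characteristic function of a centred Gaussian vector $(\omega_0,\omega)\in\bbR\times\bbR^d$. By \eqref{eq:bumps}, the covariance of $\omega$ is at most $Cd^{-2r-1}I$. By Lemma \ref{lem:code}(c), $\hat\mu_1(\omega)=\hat\mu_0(\omega)$ unless $\norm{\omega}^2>2\lambda d$. So by \eqref{eq:chi},
\[
\MMD(P_n,Q_n)^2\le\bbE|\hat\mu_1(\omega)-\hat\mu_0(\omega)|^2\le4\exp(d/2-cd^{2r+2}).
\]
The IMQ-$T$ kernel is the average of the SE-$(zT)$ kernels over a standard Gaussian $z\in\bbR$, as observed in \cite{Wynne2020}. Splitting at $z^2=d^{r+1}$ bounds its squared MMD by $4\exp(d/2-cd^{r+1})+8\exp(-d^{r+1}/2)$. For large $B$ we obtain, for either kernel,
\begin{equation}\label{eq:small}
\sup_{\gamma\in\Gamma}\sqrt n\,\MMD(P_n,Q_n)\to0 .
\end{equation}

\emph{Step 3: removing the bumps from the statistic.} Let $\phi$ be the feature map of the kernel with bandwidth one, so that $\phi_\gamma(x)=\phi(x/\gamma)$ is a feature map for bandwidth $\gamma$. For both kernels, $\norm{\phi(x)-\phi(x')}\le\norm{Tx-Tx'}$. Let $w$ be either $w^0$ or a uniformly random labelling, and put
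\[
Y(\gamma)=n^{-1/2}\sum_{i=1}^{2n}w_i\big(\phi_\gamma(x_i)-\phi_\gamma(\xi_ix_0)\big).
\]
For a random labelling $\bbE Y(\gamma)=0$. For $w^0$, the mean tends to zero uniformly on $\Gamma$ by \eqref{eq:small}. By \eqref{eq:perm} in the first case and independence in the second, the continuous process $Y^\circ=Y-\bbE Y$ satisfies
\[
\bbE\norm{Y^\circ(\gamma)}^2\le Cd^{-2r},\qquad\bbE\norm{Y^\circ(\gamma)-Y^\circ(\gamma')}^2\le C|\gamma-\gamma'|^2 .
\]
Bounding the largest increment on each dyadic grid of $\Gamma$ by the root of the sum of the squared increments gives
\[
\bbE\sup_{\gamma\in\Gamma}\norm{Y^\circ(\gamma)}\le Cd^{-r}+C\sum_{j\ge0}2^{j/2}\min\{2^{-j},d^{-r}\}\to0 .
\]
For $e\in\{-1,0,1\}$ put $S_e(w)=n^{-1/2}\sum_iw_i\mathbf 1\{\xi_i=e\}$, which is bounded in probability. For both choices of $w$, and with the bandwidth actually used, we conclude that
\[
\sqrt n\,\widehat{\MMD}(w)=\Big\lVert\sum_eS_e(w)\,\phi_{\gamma_0}(ex_0)\Big\rVert+o_{\bbP}(1).
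\]

\emph{Step 4: the limit.} By the multinomial central limit theorem, $(S_e(w^0))_e$ converges in law to a centred Gaussian vector with covariance $\frac23I-\frac29\mathbf 1\mathbf 1^\top$. By the hypergeometric central limit theorem, the conditional law of $(S_e(w))_e$ given the data, for random $w$, converges in probability to the same limit. Since $\phi_{\gamma_0}(x_0)\ne\phi_{\gamma_0}(0)$, the limit of the statistic is the norm of a nonzero centred Gaussian vector, and so has a continuous distribution function. The distribution function of the permuted statistic therefore converges to it uniformly, in probability. Hence the permutation $p$-value converges in law to the uniform distribution on $[0,1]$, and the rejection probability tends to $\alpha$.
\end{proof}

\end{document}
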